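\documentclass{article}
\usepackage{times,fullpage,amsmath,amssymb,amsthm,enumitem}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\En}{\mathcal{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\ip}[2]{\langle#1,#2\rangle}
\DeclareMathOperator{\tr}{tr}

\title{Deep ReLU Networks Trained with Weight Decay\\ Reach Neural Collapse without a Linear Head}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Trained classifiers tend to map each class to a single feature vector, and these vectors form a regular simplex aligned with the last layer. This is known as neural collapse. Existing proofs that gradient descent produces it on general data need a network that ends with two or more linear layers, and they cover only the first of the three properties. We prove all three for plain ReLU networks, with no linear head, skip connections or normalization, trained end-to-end by gradient descent with weight decay from Gaussian weights. The inputs are arbitrary distinct unit vectors with balanced labels. Once the depth $L$ exceeds a polynomial threshold and the network is wide, it first fits the labels without collapsing. The within-class variability then decays exponentially, over a training horizon that diverges with the width, and the errors in the simplex geometry and in the alignment fall to $O(\log L/L)$. The mechanism is a discrete maximum principle. Depth makes all off-diagonal entries of the inverse tangent kernel negative, whatever the data, and weight decay then forces the last ReLU layer to act linearly on the training set.
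\end{abstract}

\section{Introduction}

\citet{papyan} observed that a deep classifier which is trained beyond the point of fitting its data undergoes \emph{neural collapse} (NC). In the last hidden layer, the samples of each class concentrate on their mean (NC1), the centered means form a regular simplex (NC2), and the last weight matrix aligns with them (NC3). Most of the theory replaces the network by the unconstrained features model (UFM), in which these features are free variables \citep{mixon,fang}.

\citet{jacot} went beyond the UFM and analyzed gradient descent (GD) on all the weights of a deep network. They prove NC1 when the network ends with at least two linear layers. They obtain NC2 and NC3 for a deep linear head, under a hypothesis of near-optimality or stability that is not derived from the dynamics. The linear head is essential to their argument: weight decay balances consecutive linear layers, which removes the part of the features that the classifier does not see. Across a ReLU, only the norms of individual neurons are balanced, and the argument breaks down. Later work keeps a linear head, restricts the data, or describes minimizers instead of training (Section~\ref{sec:related}). To our knowledge, it has remained open whether GD with weight decay produces neural collapse in an ordinary ReLU network on general data.

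We show that it does, for networks that are deep and wide enough and over a horizon that diverges with the width. Our contributions are as follows.
\begin{itemize}[leftmargin=6mm]
\item We identify a condition on a kernel under which a ReLU layer, regularized by that kernel and followed by a classifier, has no spurious interpolating stationary points. We prove a Polyak--{\L}ojasiewicz (PL) inequality on its whole low-loss region, and show that near the optimum the ReLU acts linearly and the features are collapsed (Theorem~\ref{thm:PL}).
\item We show that end-to-end training follows this reduced model, and that depth alone enforces the condition on the kernel. Hence GD first interpolates with features that are provably \emph{not} collapsed, and then drives NC1 down exponentially fast (Theorem~\ref{thm:main}). Any positive weight decay works, and the depth does not depend on the target accuracy.
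\item We determine the geometry that the class means and the classifier approach. This gives NC2 and NC3 along the same trajectory, with an error $O(\log L/L)$ and with no assumption on the solution found (Theorem~\ref{thm:NC23}).
\end{itemize}

\section{Related Work}\label{sec:related}

\paragraph{Neural collapse.} In the UFM, collapse is globally optimal and the landscape is benign \citep{fang,zhu,zhou}. Versions with ReLU layers are studied by \citet{tirer} and \citet{sukenik23,sukenik24}; the last work shows that deep collapse need not be optimal. For actual networks, the closest result is that of \citet{jacot}. We use their architecture, loss and algorithm, with a ReLU in every hidden layer, and we follow their plan of splitting training into a fitting phase and a phase driven by weight decay. Their experiments already suggest that some ReLU layers of a deep network become nearly linear.

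\citet{wu} prove NC1 for a mean-field network that again ends with two linear layers. \citet{min} prove a directional form of collapse for two-layer ReLU networks on orthogonally separable data. \citet{sukenik25} show that global minimizers of deep normalized ResNets and transformers approach collapse, and \citet{zangrando} construct loss-decreasing paths to collapsed minimizers of a constrained problem. Neither result says where GD goes. \citet{seleznova} derive collapse from kernel dynamics of the last features, assuming a tangent kernel with a class-wise block structure. \citet{gawade} study Bayesian linear networks with an exchangeable input kernel. Here the structure of the kernel is proved, and it carries no information on the labels.

\paragraph{Tangent kernels and weight decay.} We rely on the neural tangent kernel (NTK) \citep{ntk,arora} and on its stability under small changes of the weights \citep{allenzhu}. \citet{littwin} noted that a finite bottleneck in an infinitely wide network learns features. \citet{lewkowycz} showed that weight decay shrinks the NTK of a homogeneous network exponentially, and \citet{lyu} proved a transition from kernel regression to norm minimization. The large-depth limit of the ReLU NTK is known \citep{hayou,xiao,terjek}. It is usually regarded as a degeneracy, whereas here it causes the collapse. The maximum principle for matrices with negative off-diagonal entries is classical in potential theory \citep{dellacherie}, and identity \eqref{eq:square} below is a form of the variational formula for the nuclear norm \citep{srebro}.

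\section{A Maximum Principle Implies Linearity and Collapse}\label{sec:landscape}

\paragraph{Notation and problem setup.} We write $\ip{\cdot}{\cdot}$ for the Frobenius inner product, $\odot$ for the entrywise product, $A_{j:}$ for row $j$ of $A$, and $s_1(A)\ge s_2(A)\ge\cdots$ for its singular values. The signs $\ge$ and $\le$ between matrices are meant entrywise.

The inputs are the columns of $X\in\RR^{d\times N}$, and the one-hot labels are the columns of $Y\in\RR^{K\times N}$. There are $K\ge2$ classes with $N/K\ge2$ samples each. With $\sigma(x)=\max(x,0)$ and $\theta=(W_1,\dots,W_L)$, the network is
\begin{equation}\label{eq:net}
Z_0=X,\qquad Z_\ell=\sigma(W_\ell Z_{\ell-1})\quad(1\le\ell\le L-1),\qquad Z_L=W_LZ_{L-1}.
\end{equation}
The last hidden layer has width $m$. Put
\[
U=\sqrt{K/N}\,Y,\qquad u=\one_N/\sqrt N,\qquad \bar u=\one_K/\sqrt K,\qquad \bar N=\max(N,4K^4).
\]
Then $UU^\top=I$ and $U^\top\bar u=u$. We use the orthogonal projections $\Pi_w=I-U^\top U$, $\Pi_b=U^\top U-uu^\top$ and $\Pi_K=I-\bar u\bar u^\top$.

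For features $Z\in\RR^{m\times N}$, the columns of $\dot Z=\frac KN ZY^\top\Pi_K$ are the centered class means. For a classifier $V\in\RR^{K\times m}$, let
\[
\mathrm{NC1}=\frac{\norm{Z\Pi_w}_F^2}{\norm{Z\Pi_b}_F^2},\qquad
\mathrm{NC2}=\frac{s_1(\dot Z)}{s_{K-1}(\dot Z)}-1,\qquad
\mathrm{NC3}=\left\lVert\frac{\Pi_KV}{\norm{\Pi_KV}_F}-\frac{\dot Z^\top}{\norm{\dot Z}_F}\right\rVert_F .
\]
NC1 is the usual ratio of within-class to between-class variance. NC2 vanishes exactly when the class means form a regular simplex. We center the means as \citet{papyan} do, while \citet{jacot} use uncentered means. Centering $V$ does not change any predicted class. For pre-activations $P$, the \emph{negativity} $\mathrm{Neg}=\norm{\sigma(P)-P}_F/\norm P_F$ measures how far the ReLU is from acting linearly. All four quantities are invariant under positive rescalings.

\paragraph{The reduced energy.} Let $\Theta\in\RR^{N\times N}$ be positive definite, $Q=\Theta^{-1}$, and $\ip AB_Q=\tr(AQB^\top)$. For $V\in\RR^{K\times m}$, $P\in\RR^{m\times N}$ and $\mu>0$, define
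\begin{equation}\label{eq:energy}
\En_\mu(V,P)=\frac1{2\mu}\norm{V\sigma(P)-Y}_F^2+\frac12\norm V_F^2+\frac12\norm P_Q^2 .
\end{equation}
Section~\ref{sec:GD} shows that this energy governs the training of \eqref{eq:net}. Call $D\in[0,1]^{m\times N}$ \emph{admissible} for $P$ if it equals $1$ where $P>0$ and $0$ where $P<0$. Given such a $D$, put
\begin{equation}\label{eq:B}
Z=\sigma(P),\qquad \Lambda=(Y-VZ)/\mu,\qquad B=D\odot(V^\top\Lambda).
\end{equation}
The corresponding gradient of $\En_\mu$ is $(V-\Lambda Z^\top,\ PQ-B)$. Finally, let $\Gamma=(YQY^\top)^{1/2}$ and $\En_*=\tr\Gamma$.

\begin{assumption}[Nearly exchangeable kernel]\label{ass:kernel}
$\Theta=\kappa(I+\gamma\one\one^\top+\Xi)$, where $\kappa,\gamma>0$, $\Xi$ is symmetric, and for some $\xi$,
\[
q:=\frac1{1+\gamma N}\le\frac{3}{4K^4},\qquad 2\norm\Xi_{op}\le\xi\le\frac1{10\bar N}.
\]
\end{assumption}

Let $Q_0=(I+\gamma\one\one^\top)^{-1}=I-(1-q)uu^\top$. Since $\frac q2I\preceq\kappa Q\preceq2I$ and $\kappa Q-Q_0=-\kappa Q\,\Xi\,Q_0$, we have
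\begin{equation}\label{eq:F}
\kappa Q=Q_0+F,\qquad \norm F_{op}\le\xi,\qquad \norm{Fu}\le q\xi .
\end{equation}
The off-diagonal entries of $\kappa Q$ are therefore at most $-(1-q)/N+\xi<0$.

\begin{theorem}\label{thm:PL}
Let Assumption~\ref{ass:kernel} hold.
\begin{enumerate}[label=(\alph*),leftmargin=8mm]
\item For all $V,P$ and $\mu>0$,
\begin{equation}\label{eq:gap}
\frac{\norm{VZ-Y}_F^2}{4\mu}+\frac{\norm{Z-P}_Q^2}2+\frac{\norm{Z-V^\top\Gamma^{-1}Y}_Q^2}2\le \En_\mu(V,P)-\En_*+\mu\norm{\Gamma^{-1}YQ}_F^2 .
\end{equation}
\item For every $m$ and $\bar\En$, there are $\mu_0,C>0$ such that, whenever $0<\mu\le\mu_0$, $\En_\mu(V,P)\le\bar\En$ and $D$ is admissible,
\begin{equation}\label{eq:PL}
\En_\mu(V,P)-\En_*\le C\big(\norm{V-\Lambda Z^\top}_F+\norm{PQ-B}_F\big)^2 .
\end{equation}
\end{enumerate}
\end{theorem}

Part (b) says that a descent method cannot stall above $\En_*$ once the training error is small. This holds for every activation pattern, including those with dead neurons. Part (a) says that, near this level, the ReLU acts linearly and the features depend only on the label.

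\paragraph{Proof sketch.} At a stationary point, $PQ=B$ vanishes wherever $P<0$. As $Q$ has negative off-diagonal entries, testing this equation against the negative part of $P$ gives $P\ge0$. This is the maximum principle. The same signs show that a neuron which is not dead can vanish on a sample only if the loss pushes it down there. As $\mu\to0$, we arrive at
\begin{equation}\label{eq:KKT}
Z\ge0,\qquad VZ=Y,\qquad V=\Lambda Z^\top,\qquad M:=ZQ-V^\top\Lambda\ge0,\qquad M\odot Z=0 .
\end{equation}
The slack $M$ is all that distinguishes \eqref{eq:KKT} from the equations for a linear head. Now $M=ZS$, where $S=Q-\Lambda^\top\Lambda$ is symmetric. If one row $z$ of $Z$ is strictly positive, then $Sz=0$. Hence $Mz=0$, and so $M=0$. A single neuron that is active on all samples thus removes the slack of all the others. Such a neuron always exists.

\begin{prop}\label{prop:positive}
Under Assumption~\ref{ass:kernel}, in every solution of \eqref{eq:KKT} some row of $Z$ is strictly positive.
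\end{prop}

Keeping track of the errors in this argument gives \eqref{eq:PL}. Appendix~\ref{app:proofs} contains the proofs.

\section{Gradient Descent Removes the Within-Class Variability (NC1)}\label{sec:GD}

We train \eqref{eq:net} on $\mathcal L_\lambda(\theta)=\frac12\norm{Z_L-Y}_F^2+\frac\lambda2\norm\theta^2$ by $\theta_{k+1}=\theta_k-\eta\nabla\mathcal L_\lambda(\theta_k)$. The gradient is computed by backpropagation, with any convention $\sigma'(0)\in[0,1]$. A superscript $k$ refers to step $k$. The metrics are evaluated at $V=W_L$, $Z=Z_{L-1}$ and $P=W_{L-1}Z_{L-2}$.

\begin{assumption}[Data]\label{ass:data}
The inputs are distinct unit vectors. We denote by $\vartheta>0$ the smallest angle between two of them.
\end{assumption}

\begin{assumption}[Network topology]\label{ass:net}
The first $L-2\ge1$ hidden layers have width $n$. With the universal constant $C_0\ge1$ of Lemma~\ref{lem:depth}, the depth satisfies
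\begin{equation}\label{eq:xi}
\xi:=C_0N\,\frac{\log L+1/\vartheta}{L}\le\frac1{10\bar N}.
\end{equation}
\end{assumption}

\begin{assumption}[Initialization]\label{ass:init}
The initial weights are independent centered Gaussians. Their standard deviation is $\beta\varsigma$ in $W_{L-1}$ and $\varsigma$ in all other layers, where $\varsigma^{2L}=(2/n)^{L-2}(2/m)$. We take $\beta=1$ if $N\ge4K^4$, and $\beta=1/L$ otherwise.
\end{assumption}

Condition \eqref{eq:xi} holds once $L\ge C\bar N^2(\log\bar N+1/\vartheta)$ for a universal $C$. For $\beta=1$, all weights are i.i.d.\ and the initial outputs have unit variance. By homogeneity, this is the usual NTK parametrization up to a rescaling of $\eta$ and $\lambda$. No relation between inputs and labels is assumed.

\begin{theorem}\label{thm:main}
Let Assumptions~\ref{ass:data}--\ref{ass:init} hold, and fix $p\in(0,1)$ and $m\ge m_0(X,Y,L,p)$. There are $T,C_*,\alpha>0$, depending only on $(X,Y,L,m,p)$, with the following property. Let $\lambda>0$ be arbitrary, let $n$ be large enough given $\lambda$, and let $\eta$ be small enough given $\lambda$ and $n$. Put $k_{\max}=\log n/(2L\lambda\eta)$. Then, with probability at least $1-p$:
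\begin{enumerate}[label=(\roman*),leftmargin=8mm]
\item There is a step $k_0\le1/(\lambda\eta)$ such that $\norm{Z_L^k-Y}_F^2\le n^{-1/7}$ for $k_0\le k\le k_{\max}$, while $\mathrm{NC1}^{k_0}\ge c_*$. The constant $c_*>0$ depends only on $(X,Y,L)$.
\item For all $k$ with $T/(\lambda\eta)\le k\le k_{\max}$,
\begin{equation}\label{eq:main}
\mathrm{NC1}^k+\mathrm{Neg}^k\le C_*e^{-\alpha\lambda\eta k}.
\end{equation}
\end{enumerate}
\end{theorem}

By (i), the collapse is not inherited from the initialization or from fitting the labels. It occurs afterwards, as in the terminal phase of \citet{papyan}. By (ii), accuracy $\epsilon$ takes a training time $\eta k$ of order $\lambda^{-1}\log(1/\epsilon)$ and a width polynomial in $1/\epsilon$, at fixed depth.

The theorem has three limitations. First, the horizon is finite at finite width, unlike in the NC1 theorem of \citet{jacot}. Every fixed training time is covered as $n\to\infty$, but we make no claim beyond $k_{\max}$. Second, the required depth is far larger than in practice, and we do not make $\alpha$ or the thresholds on $m,n,\eta$ explicit. Third, the first $L-2$ hidden layers stay in the kernel regime. Only the last hidden layer and the classifier change substantially.

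\paragraph{Proof sketch.} We first remove the shrinkage caused by weight decay. At time $t=\eta k$, let
\[
\tau=\frac{L\lambda t}2,\qquad G_\ell=\frac{e^{\lambda t}}{\varsigma}W_\ell,\qquad \phi=(G_1,\dots,G_{L-1}),\qquad \omega=(2/m)^{1/4}e^{-\tau},
\]
and let $\Phi(\phi)=(2/n)^{(L-2)/2}\,G_{L-1}\sigma(G_{L-2}\cdots\sigma(G_1X))$. From now on,
\begin{equation}\label{eq:scaling}
V=\omega G_L,\qquad P=\omega\Phi(\phi),\qquad \mu=\frac{L\lambda\varsigma^2}{2}\sqrt{\frac m2}\;e^{2\tau(L-2)/L}.
\end{equation}
Then $V$ and $P$ are positive multiples of $W_L$ and $W_{L-1}Z_{L-2}$, and $Z_L=V\sigma(P)$. The step $k_{\max}$ corresponds to $\tau_n=\frac14\log n$. On $[0,\tau_n]$, the function $\mu$ is increasing and $\mu=O\big((e^{2\tau}/n)^{(L-2)/L}\big)=O(n^{-1/6})$.

For inputs $i,i'$ at angle $\vartheta_0$, define angles in $[0,\pi]$ by $\cos\vartheta_{\ell+1}=\big(\sin\vartheta_\ell+(\pi-\vartheta_\ell)\cos\vartheta_\ell\big)/\pi$. Set
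\[
\Sigma^{(\ell)}_{ii'}=\cos\vartheta_\ell,\qquad \Theta^{(0)}=\Sigma^{(0)},\qquad \Theta^{(\ell+1)}_{ii'}=(1-\vartheta_\ell/\pi)\,\Theta^{(\ell)}_{ii'}+\Sigma^{(\ell+1)}_{ii'} .
\]
The limiting NTK of $\Phi$ is
\begin{equation}\label{eq:Theta}
\Theta=\beta^2\Theta^{(L-2)}+(1-\beta^2)\Sigma^{(L-2)} .
\end{equation}

\begin{lemma}\label{lem:depth}
There is a universal $C_0\ge1$ such that, under Assumptions~\ref{ass:data}--\ref{ass:init}, the kernel \eqref{eq:Theta} satisfies Assumption~\ref{ass:kernel} with the $\xi$ in \eqref{eq:xi}.
\end{lemma}

Let $\mathcal D(\theta)$ be the convex hull of the gradients of $\mathcal L_0$ that backpropagation can return when each ReLU with input zero is given an arbitrary slope in $[0,1]$, as in \citet{bolte}. A \emph{flow} is an absolutely continuous curve with $d\theta/dt\in-\lambda\theta-\mathcal D(\theta)$ almost everywhere. Flows need not be unique, and our estimates hold for all of them. Primes denote derivatives in $\tau$.

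\begin{prop}\label{prop:reduction}
Fix $X,Y,L,m$ as above. With probability tending to one as $n\to\infty$, the following holds along every flow, as long as $\norm{\phi-\phi(0)}\le n^{1/3}$. For almost every $\tau$, there is an admissible $D$ such that, in the notation \eqref{eq:B},
\begin{equation}\label{eq:ODE}
V'=-V+\Lambda Z^\top,\qquad P'=-P+B\Theta+\Delta,\qquad \norm\Delta_Q\le n^{-1/20}\big(\norm{P'}_Q+\norm P_Q\big).
\end{equation}
Moreover, $\norm{\phi'}\le Ce^\tau(\norm{P'}_Q+\norm P_Q)$, with $C$ independent of $n$ and $\lambda$.
\end{prop}

Up to $\Delta$, this is the gradient flow of \eqref{eq:energy}. Thus end-to-end training follows a ReLU version of the UFM, and weight decay on the backbone supplies the penalty on the features. In a short first phase, the pair $(V,P)$ barely moves and the energy drops to a constant. In the second phase, \eqref{eq:PL} makes the energy approach $\En_*$ exponentially fast, and \eqref{eq:gap} turns this into \eqref{eq:main}.

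\section{Simplex Geometry (NC2) and Alignment with the Classifier (NC3)}

Inequality \eqref{eq:gap} also determines the class means and the classifier. The conditioning of $W_L$, which \citet{jacot} control through additional hypotheses, can therefore be computed.

\begin{theorem}\label{thm:NC23}
The constants in Theorem~\ref{thm:main} can be chosen so that the following holds on the same event, for $T/(\lambda\eta)\le k\le k_{\max}$. There are $\rho_k>0$ and $\Omega_k\in\RR^{K\times m}$ with orthonormal rows such that
\begin{equation}\label{eq:geometry}
\norm{\rho_kW_L^k-\Gamma^{1/2}\Omega_k}_F+\norm{\rho_k^{-1}Z_{L-1}^k-\Omega_k^\top\Gamma^{-1/2}Y}_F\le C_*e^{-\alpha\lambda\eta k},
\end{equation}
where $\Gamma=(Y\Theta^{-1}Y^\top)^{1/2}$. Furthermore,
\begin{equation}\label{eq:NC23}
\max\big(\mathrm{NC2}^k,\mathrm{NC3}^k\big)\le 8C_0N\,\frac{\log L+1/\vartheta}{L}+C_*e^{-\alpha\lambda\eta k}.
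\end{equation}
\end{theorem}

Consequently, for any dataset as above and any $\epsilon>0$, GD on a deep and wide enough ReLU network brings the training error, NC1, NC2 and NC3 below $\epsilon$ simultaneously. It keeps them there for an arbitrarily long time if the width is large enough.

\paragraph{Proof sketch.} By \eqref{eq:gap}, $Z\approx V^\top\Gamma^{-1}Y$. Multiplying by $V$ gives $VV^\top\approx\Gamma$, and \eqref{eq:geometry} follows. By \eqref{eq:F}, $\Gamma^2$ is close to a multiple of $\Pi_K+q\bar u\bar u^\top$. Its small eigenvalue affects only the global mean. On the centered subspace it is nearly isotropic, which gives \eqref{eq:NC23}.

\appendix
\section{Deferred Proofs}\label{app:proofs}

Throughout, $z_j\in\RR^N$ is row $j$ of $Z$ and $v_j\in\RR^K$ is column $j$ of $V$.

\subsection{Proof of Proposition~\ref{prop:positive}}

For $b>0$, replacing $(V,Z,\Lambda,Q)$ by $(bV,b\kappa^{-1/2}Z,\kappa^{1/2}\Lambda,\kappa Q)$ preserves \eqref{eq:KKT} up to a rescaling of $Y$. We may thus assume $VZ=U$ and $Q=Q_0+F$. Assumption~\ref{ass:kernel} and \eqref{eq:F} give
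\[
\xi\le\tfrac1{40}K^{-4},\qquad \sqrt N\xi\le\tfrac1{80},\qquad K\xi\le\tfrac1{320},\qquad \norm{Qu}\le q(1+\xi)\le0.76K^{-4}.
\]
Let $\Psi=VV^\top=\Lambda Z^\top V^\top=\Lambda U^\top$ and $h=\tr\Psi$. Since $M\odot Z=0$, we have $\norm{v_j}^2=v_j^\top\Lambda z_j=z_j^\top Qz_j$. Hence $h=\norm Z_Q^2$.

\textbf{The features are nearly collapsed.} We have $VZ\Pi_w=0$, $\ip ZM=0$ and $ZU^\top U\ge0$. Therefore
\[
\ip{Z\Pi_w}{ZQ}=\ip{Z\Pi_w}{M}=-\ip{ZU^\top U}{M}\le0 .
\]
The left side equals $\norm{Z\Pi_w}_F^2+\ip{Z\Pi_w}{ZF}$, so
\begin{equation}\label{eq:within}
\norm{Z\Pi_w}_F\le\xi\norm Z_F .
\end{equation}
Suppose now, for a contradiction, that every row of $Z$ has a zero entry.

\textbf{The global mean is not large.} Let $\Pi=I-uu^\top$. Each basis vector decomposes as $e_i=u/\sqrt N+\Pi_be_i+\Pi_we_i$, with $\norm{\Pi_be_i}^2=(K-1)/N$. If $z^\top e_i=0$, then $|u^\top z|\le\sqrt{K-1}\norm{\Pi z}+\sqrt N\norm{\Pi_wz}$, and so $\norm z\le\sqrt K\norm{\Pi z}+\sqrt N\norm{\Pi_wz}$. Applying this to all rows and using \eqref{eq:within},
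\[
(1-\sqrt N\xi)^2\norm Z_F^2\le K\norm{Z\Pi}_F^2\le K\big(h+\xi\norm Z_F^2\big).
\]
It follows that
\begin{equation}\label{eq:Zbound}
\norm Z_F^2\le1.03\,Kh .
\end{equation}

\textbf{Lower bound on $h$.} We have $Mu=ZQu-V^\top\Psi\bar u$ and $VZu=\bar u$. Hence
\begin{equation}\label{eq:mean}
\ip{Zu}{Mu}+\bar u^\top\Psi\bar u=\ip{Zu}{ZQu}\le0.76K^{-4}\norm Z_F^2 ,
\end{equation}
and both terms on the left are nonnegative. Thus
\[
1=\bar u^\top VZu\le(\bar u^\top\Psi\bar u)^{1/2}\norm Z_F\le\sqrt{0.76}\,K^{-2}\norm Z_F^2\le0.9\,h/K ,
\]
which gives $h>K$.

\textbf{Upper bound on $h$.} We start from $VMU^\top=UQU^\top-\Psi^2$. For a vector $x\ge0$, we have $\norm{Ux}\le\norm{Ux}_1=\sqrt K\,u^\top x$. Consequently,
\[
\norm{UM_{j:}^\top}\le\sqrt K\,(Mu)_j,\qquad \norm{v_j}\le\sqrt{1+\xi}\,\norm{z_j}\le1.001\big(\sqrt K\,(Zu)_j+\norm{\Pi_wz_j}\big).
\]
Also, $\norm{Mu}\le\norm Z_F\norm{Qu}+h^{3/2}\le2h^{3/2}$. Summing over $j$ and using \eqref{eq:within}--\eqref{eq:mean} and $h>K$,
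\begin{align*}
|\tr(VMU^\top)|&\le1.001\Big(K\ip{Zu}{Mu}+\sqrt K\,\xi\norm Z_F\norm{Mu}\Big)\\
&\le1.001\Big(\frac{0.79\,h}{K^2}+\frac{0.051\,h^2}{K^3}\Big)\le\frac{h^2}{K^3}.
\end{align*}
Moreover, $\tr(UQU^\top)\le K-1+q+K\xi\le K-0.9$. Hence
\[
\frac{h^2}K\le\tr\Psi^2\le K-0.9+\frac{h^2}{K^3}.
\]
With $h>K$, this gives $K-1/K<K-0.9$, which is false for $K\ge2$. \qed

\subsection{Proof of Theorem~\ref{thm:PL}}

Let $P_-=Z-P\ge0$. The matrices $P_-$ and $Z$ have disjoint supports, and $Q$ has negative off-diagonal entries. So $\ip{P_-}Z_Q\le0$ and
\begin{equation}\label{eq:markov}
\norm P_Q^2=\norm Z_Q^2+\norm{P_-}_Q^2+2|\ip{P_-}Z_Q| .
\end{equation}
For any $\Lambda_1\in\RR^{K\times N}$ with $\Lambda_1\Theta\Lambda_1^\top=I$, expanding the square gives
\begin{equation}\label{eq:square}
\tfrac12\norm V_F^2+\tfrac12\norm Z_Q^2=\ip{\Lambda_1}{VZ}+\tfrac12\norm{Z-V^\top\Lambda_1\Theta}_Q^2 .
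\end{equation}
Such a $\Lambda_1$ also satisfies $\ip{\Lambda_1}Y=\ip{\Lambda_1\Theta^{1/2}}{YQ^{1/2}}\le\En_*$, because $\En_*$ is the nuclear norm of $YQ^{1/2}$.

\textbf{Part (a).} Take $\Lambda_1=\Gamma^{-1}YQ$, for which $\Lambda_1\Theta\Lambda_1^\top=I$ and $\ip{\Lambda_1}Y=\En_*$. Combine \eqref{eq:markov} and \eqref{eq:square} with
\[
\ip{\Lambda_1}{VZ-Y}\ge-\frac{\norm{VZ-Y}_F^2}{4\mu}-\mu\norm{\Lambda_1}_F^2 .
\]

\textbf{Part (b).} Write $r=\norm{V-\Lambda Z^\top}_F+\norm{PQ-B}_F$. If the claim fails, there is a sequence of tuples $(V,P,D,\mu)$, indexed by $\nu\to\infty$, with $\mu\to0$, $\En_\mu\le\bar\En$ and $\En_\mu-\En_*>\nu r^2$. Then $r\to0$ and $VZ\to Y$. Passing to a subsequence, $(V,Z)\to(V_\infty,Z_\infty)$ with $V_\infty Z_\infty=Y$. We show that $\En_\mu\le\En_*+O(r^2)$ along a further subsequence, which is a contradiction. All implied constants are independent of $\nu$.

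\emph{Step 1: the maximum principle.} As $B$ vanishes on the support of $P_-$,
\[
\norm{P_-}_Q^2+|\ip{P_-}Z_Q|=-\ip{P_-}{PQ-B}\le r\norm{P_-}_F .
\]
Hence $P_-=O(r)$ and $B=ZQ+O(r)$. By \eqref{eq:markov}, also $\norm P_Q^2=\norm Z_Q^2+O(r^2)$.

\emph{Step 2: the sign of the slack.} Let $A=V^\top\Lambda$ and $M=ZQ-A$. We have $A=B$ wherever $Z>0$, so $M\odot Z=O(r)$. For the same reason,
\[
\norm{v_j}^2=v_j^\top\Lambda z_j+O(r\norm{v_j})=z_j^\top Qz_j+O(r\norm{z_j})+O(r\norm{v_j}),
\]
which gives $\norm{v_j}=O(\norm{z_j}+r)$.

If $Z_{ji}=0$, then $(ZQ)_{ji}\le-c\norm{z_j}$ for a constant $c>0$, by the strict signs of $Q$. So there is a constant $C'$ such that, when $\norm{z_j}>C'r$, we have $B_{ji}<0$ at every zero of $z_j$. As $B_{ji}=D_{ji}A_{ji}$ with $D_{ji}\in[0,1]$, this forces $A_{ji}\le B_{ji}$. For these rows, then, $M_{j:}\ge-O(r)$. For the remaining rows, $z_j$ and $v_j$ are both $O(r)$. In all cases,
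\begin{equation}\label{eq:slack}
M\ge-O\big(r(1+\norm\Lambda_F)\big).
\end{equation}

\emph{Step 3: $\Lambda$ is bounded.} Otherwise, along a subsequence, $\norm\Lambda_F\to\infty$ and $\Lambda/\norm\Lambda_F\to\hat\Lambda\ne0$. Since $\Lambda Z^\top$ is bounded, $\hat\Lambda Z_\infty^\top=0$. By \eqref{eq:slack}, $V_\infty^\top\hat\Lambda\le0$. The vector $Z_\infty^\top\one$ is strictly positive, because no column of $Y$ is zero. It is annihilated by the nonpositive matrix $V_\infty^\top\hat\Lambda$, which must therefore vanish. This is impossible, as $V_\infty$ has rank $K$.

We may thus assume $\Lambda\to\Lambda_\infty$. The triple $(V_\infty,Z_\infty,\Lambda_\infty)$ solves \eqref{eq:KKT}, and $\Lambda_\infty\neq0$.

\emph{Step 4: the slack is small.} By Proposition~\ref{prop:positive}, some row of $Z_\infty$, say the first, is strictly positive. The entries of $z_1$ are then eventually bounded away from zero, and $M\odot Z=O(r)$ gives $M_{1:}=O(r)$. With the symmetric matrix $S=Q-\Lambda^\top\Lambda$, we have $M=ZS+O(r)$. So $Sz_1=O(r)$, and hence $Mz_1=O(r)$. Together with \eqref{eq:slack}, this yields $M=O(r)$.

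\emph{Step 5: the energy.} We now have $Z=V^\top\Lambda\Theta+O(r)$, and therefore $V=\Lambda\Theta\Lambda^\top V+O(r)$. As $V_\infty$ has rank $K$, it follows that $\Lambda\Theta\Lambda^\top=I+O(r)$. Apply \eqref{eq:square} to $\Lambda_1=(\Lambda\Theta\Lambda^\top)^{-1/2}\Lambda=\Lambda+O(r)$. With Step 1 and $VZ=Y-\mu\Lambda$, we get
\[
\En_\mu=\frac\mu2\norm\Lambda_F^2+\ip{\Lambda_1}{Y-\mu\Lambda}+O(r^2)\le\En_*+\mu\Big(\frac12\norm\Lambda_F^2-\ip{\Lambda_1}\Lambda\Big)+O(r^2).
\]
The bracket tends to $-\frac12\norm{\Lambda_\infty}_F^2<0$, which completes the proof. \qed

\subsection{Proof of Proposition~\ref{prop:reduction}}

An \emph{admissible Jacobian} of $\Phi$ is one produced by the chain rule with arbitrary slopes in $[0,1]$ at the ReLUs whose input is zero. An absolutely continuous function $x$ has $x'=0$ almost everywhere on $\{x=0\}$. Applying this layer by layer, at almost every $\tau$ we have
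\begin{equation}\label{eq:chain}
\Phi(\phi)'=J\phi',\qquad Z'=D\odot P'
\end{equation}
for every admissible $J$ and $D$.

Let $G=(G_1,\dots,G_L)$. In these variables the flow reads $dG/dt=-\varsigma^{-2}e^{2\lambda t}g$, where $g$ is a convex combination of backpropagation gradients of $G\mapsto\frac12\norm{\omega^2G_L\sigma(\Phi(\phi))-Y}_F^2$. By \eqref{eq:scaling}, this is $G'=-g/(\mu\omega^2)$. With $A=V^\top\Lambda$, we obtain
\[
\omega G_L'=\Lambda Z^\top,\qquad \omega\phi'=\sum_a\pi_aJ_a^\top(D_a\odot A),
\]
for finitely many admissible pairs $(J_a,D_a)$ and convex weights $\pi_a$. The first equation gives the formula for $V'$.

Put $D=\sum_a\pi_aD_a$ and $B=D\odot A$. Each entry of $D_a\odot A$ is zero or has the sign of that entry of $A$. Hence, with the entrywise $\ell_1$ norm,
\[
\sum_a\pi_a\norm{D_a\odot A}_F\le\sum_a\pi_a\norm{D_a\odot A}_1=\norm B_1\le\sqrt{mN}\norm B_F .
\]
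On the event of Lemma~\ref{lem:jacobian}, it follows that $P'+P=\omega J\phi'=B\Theta+\Delta$, with $\norm\Delta_Q\le Cn^{-1/19}\norm{B\Theta}_Q$, and that $\norm{\phi'}\le Ce^\tau\norm{B\Theta}_Q$. For large $n$, the first bound implies $\norm{B\Theta}_Q\le2(\norm{P'}_Q+\norm P_Q)$. Both claims follow. \qed

\subsection{Proof of Theorem~\ref{thm:main}}

Write $\zeta=(V,P)$, $|\zeta|^2=\norm V_F^2+\norm P_Q^2$, $\En=\En_{\mu(\tau)}(\zeta(\tau))$ and $\delta=n^{-1/20}$. Constants $c,C>0$ may change from line to line and depend only on $(X,Y,L,m,p)$. We take $n$ large throughout.

By inner regularity, there is a compact set $\mathcal K$ of initializations, of probability at least $1-p$, on which the conclusions of Proposition~\ref{prop:reduction} and Lemma~\ref{lem:init} hold. Consider a flow that starts in $\mathcal K$, on any initial subinterval of $[0,\tau_n]$. We stop it if $\norm{\phi-\phi(0)}$ reaches $n^{1/3}$, and show below that this never happens.

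Since $\mu$ is increasing, \eqref{eq:ODE} and \eqref{eq:chain} give, almost everywhere,
\begin{align}
\En'&\le\ip{V-\Lambda Z^\top}{V'}+\ip{P-B\Theta}{P'}_Q=-|\zeta'|^2+\ip\Delta{P'}_Q\nonumber\\
&\le-(1-\delta)|\zeta'|^2+\delta\sqrt{2\En}\,|\zeta'|\le-\tfrac12|\zeta'|^2+2\delta^2\En .\label{eq:dissipation}
\end{align}

\textbf{First phase.} On the ball $\mathcal B=\{|\zeta-\zeta(0)|\le1\}$, we have $\norm{Z-Z(0)}_F\le\norm\Theta_{op}^{1/2}$. By Lemma~\ref{lem:init}, there is $c_1>0$, depending only on $(X,Y,L)$, such that for $m_0$ large enough,
\begin{equation}\label{eq:sing}
s_N(Z)\ge g:=c_1m^{1/4}\ge50C_1,\qquad s_1(Z)\le m^{1/4}/c_1\qquad\text{on }\mathcal B .
\end{equation}
Let $\bar\En=(C_1m^{1/4}+1)^2+\En_*$. Suppose that $\zeta\in\mathcal B$, $\tau\le1$ and $\En\ge\bar\En$. Then $|\zeta|^2\le\En$, so $\norm{VZ-Y}_F^2\ge\mu\En$ and
\[
|\zeta'|\ge\norm{\Lambda Z^\top}_F-\norm V_F\ge\Big(\frac g{\sqrt\mu}-1\Big)\sqrt\En\ge\frac{g\sqrt\En}{2\sqrt\mu}.
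\]
Now \eqref{eq:dissipation} gives $\En'\le-\frac14|\zeta'|^2$. As $\mu\le e^2\mu(0)$, we obtain
\[
(\sqrt\En)'\le-\frac{g\,|\zeta'|}{16e\sqrt{\mu(0)}},\qquad \En'\le-\frac{g^2\En}{16e^2\mu(0)} .
\]
For large $n$, $\mu(0)\En(0)\le C_1^2$. The first inequality then bounds the length of the path by $16eC_1/g<1$, so $\zeta$ does not leave $\mathcal B$ in this phase. By the second, the first time $\tau_0$ with $\En\le\bar\En$ satisfies $\tau_0=O(\mu(0)\log(1/\mu(0)))<1$. At that time, \eqref{eq:sing} gives
\begin{equation}\label{eq:notyet}
\mathrm{NC1}\ge\frac{(N-K)\,s_N(Z)^2}{(K-1)\,s_1(Z)^2}\ge c_1^4 .
\end{equation}

\textbf{Second phase.} By Lemma~\ref{lem:depth}, Theorem~\ref{thm:PL}(b) applies at the level $\bar\En+1$. While $\En\le\bar\En+1$, equation \eqref{eq:ODE} gives
\[
\norm{V-\Lambda Z^\top}_F+\norm{PQ-B}_F\le C(|\zeta'|+\delta).
\]
Thus \eqref{eq:PL} and \eqref{eq:dissipation} yield $\En'\le-c(\En-\En_*)+C\delta^2$. By Gr\"onwall's inequality,
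\begin{equation}\label{eq:decay}
\En(\tau)-\En_*\le(\bar\En-\En_*)e^{-c(\tau-\tau_0)}+C\delta^2\qquad(\tau\ge\tau_0).
\end{equation}
In particular, the level $\bar\En+1$ is never reached, and $\norm{Z_L-Y}_F^2\le2\mu(\bar\En+1)=O(n^{-1/6})$ after $\tau_0$.

\textbf{The flow is never stopped.} Integrating \eqref{eq:dissipation} gives $\int_{\tau_0}^\tau|\zeta'|^2\le C$. With the first phase, $\int_0^\tau|\zeta'|\le1+C\sqrt\tau$. Since $|\zeta|\le C$, Proposition~\ref{prop:reduction} gives
\[
\norm{\phi(\tau)-\phi(0)}\le Ce^{\tau_n}(1+\tau_n)=O(n^{1/4}\log n)<n^{1/3}.
\]
In particular, for fixed $n$ and $\lambda$, all these flows stay in one ball $\norm\theta\le R$.

\textbf{Collapse.} On $[0,\tau_n]$, we have $\delta^2\le e^{-2\tau/5}$ and $\mu\le n^{-1/7}\le e^{-4\tau/7}$. By \eqref{eq:gap} and \eqref{eq:decay}, the matrices $VZ-Y$, $Z-P$ and $Z-V^\top\Gamma^{-1}Y$ are all $O(e^{-c\tau})$ for $\tau\ge1$. Multiplying the last one by $V$ and using that $Y$ has rank $K$, we get $VV^\top=\Gamma+O(e^{-c\tau})$. Write $V=(VV^\top)^{1/2}\Omega$ with $\Omega\Omega^\top=I$. Then
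\begin{equation}\label{eq:close}
\norm{V-\Gamma^{1/2}\Omega}_F+\norm{Z-\Omega^\top\Gamma^{-1/2}Y}_F+\norm{Z-P}_F\le Ce^{-c\tau}\qquad(1\le\tau\le\tau_n).
\end{equation}

\textbf{From flows to GD.} Fix $n$ and $\lambda$. The map $\mathcal D$ is locally bounded, has compact convex values and has a closed graph. We use the convergence theorem for such maps \citep[Ch.~1, \S4]{aubin}: a uniform limit of equi-Lipschitz curves solves the inclusion if their position--velocity pairs approach its graph almost everywhere.

Take any sequence of GD runs with $\eta\to0$ and initial points in $\mathcal K$. Interpolate them linearly in $t$, and stop them when $\norm\theta=R+1$. By Arzel\`a--Ascoli and the theorem just quoted, a subsequence converges uniformly to a curve which is a flow from $\mathcal K$ up to the limit of the stopping times. Such a flow stays in $\norm\theta\le R$, so eventually no run in the subsequence is stopped. Hence, for $\eta$ small enough, every run from $\mathcal K$ is as close as we wish to some flow from $\mathcal K$, uniformly on $[0,\tau_n]$.

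The pair $(V,P)$ is a continuous function of $(t,\theta)$. So the bound on the training error and \eqref{eq:notyet} give (i), with $c_*=c_1^4/2$ and $k_0=\lceil2\tau_0/(L\lambda\eta)\rceil$. Likewise, the iterates satisfy \eqref{eq:close} for some $\Omega$ with orthonormal rows, with $2C$ in place of $C$.

Finally, the triples $(V,Z,P)=(\Gamma^{1/2}\Omega,\ \Omega^\top\Gamma^{-1/2}Y,\ \Omega^\top\Gamma^{-1/2}Y)$ with $\Omega\Omega^\top=I$ form a compact set $\mathcal S$. The functions NC1, NC2, NC3 and $\norm{Z-P}_F/\norm P_F$ are Lipschitz near $\mathcal S$, since their denominators do not vanish on it. The first and the last are zero on $\mathcal S$. As $\tau=L\lambda\eta k/2$, this proves (ii) for $T$ large enough. \qed

\subsection{Proof of Theorem~\ref{thm:NC23}}

The bound \eqref{eq:geometry} is \eqref{eq:close} for the iterates, with $\rho_k=\omega e^{\lambda t}/\varsigma$. By the Lipschitz property above, it remains to show that NC2 and NC3 are at most $8\xi$ on $\mathcal S$.

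By \eqref{eq:F}, $\Gamma^2$ is a positive multiple of
\[
H=\kappa UQU^\top=\Pi_K+q\bar u\bar u^\top+\bar F,\qquad \norm{\bar F}_{op}\le\xi,\qquad \norm{\bar F\bar u}\le q\xi .
\]
The smallest eigenvalue $\nu$ of $H$ lies in $[q/2,2q]$. By Weyl's inequality, the others lie in $[1-\xi,1+\xi]$. Let $w$ be a unit eigenvector for $\nu$. Applying $\Pi_K$ to $Hw=\nu w$ gives
\[
(1-\nu)\norm{\Pi_Kw}\le\norm{\bar Fw}\le q\xi+\xi\norm{\Pi_Kw},
\]
so $\norm{\Pi_Kw}\le2q\xi$. Splitting along $w$ and its orthogonal complement, and using $q\le3/64$,
\[
\norm{\Pi_K(H^{\pm1/4}-I)}_{op}\le\xi+2q\xi\,(q/2)^{-1/4}\le2\xi .
\]
On $\mathcal S$, the matrices $\Pi_KV$ and $\dot Z^\top$ are positive multiples of $\Pi_KH^{1/4}\Omega$ and $\Pi_KH^{-1/4}\Omega$. Each of these differs from $\Pi_K\Omega$ by a matrix of rank at most $K-1$ and operator norm at most $2\xi$. The $K-1$ nonzero singular values of $\Pi_K\Omega$ equal one, so $\mathrm{NC2}\le4\xi/(1-2\xi)\le8\xi$. After normalization, each of the two matrices is within $4\xi$ of $\Pi_K\Omega/\sqrt{K-1}$ in Frobenius norm, so $\mathrm{NC3}\le8\xi$. \qed

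\section{Technical Results}

\begin{proof}[Proof of Lemma~\ref{lem:depth}]
The asymptotics are those of \citet{hayou} and \citet{xiao}. We derive them in order to track the dependence on $\vartheta$. Implied constants here are universal.

Fix two distinct inputs. From $\cos\vartheta_{\ell+1}-\cos\vartheta_\ell=(\sin\vartheta_\ell-\vartheta_\ell\cos\vartheta_\ell)/\pi$, we get $0<\vartheta_{\ell+1}<\vartheta_\ell$ and $\vartheta_{\ell+1}=\vartheta_\ell-\vartheta_\ell^2/(3\pi)+O(\vartheta_\ell^3)$. So $w_\ell=3\pi/\vartheta_\ell\ge3$ satisfies $w_{\ell+1}-w_\ell=1+O(1/w_\ell)$. This increment is a positive continuous function of $\vartheta_\ell\in(0,\pi]$ with limit $1$ at zero, so it is at least some $c>0$. Hence $w_\ell\ge3+c\ell$ and $w_\ell=w_0+\ell+O(\log(\ell+2))$.

The difference $y_\ell=\Theta^{(\ell)}_{ii'}-w_\ell/4$ obeys
\[
y_{\ell+1}=\Big(1-\frac3{w_\ell}\Big)y_\ell+\frac{w_\ell-3-w_{\ell+1}}4+\cos\vartheta_{\ell+1}=\Big(1-\frac3{w_\ell}\Big)y_\ell+O\Big(\frac1{w_\ell}\Big).
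\]
By induction, $|y_\ell|\le\max(|y_0|,C)=O(1/\vartheta)$. Thus $\Theta^{(L-2)}$ has off-diagonal entries $\frac14(L-1)+O(\log L+1/\vartheta)$. Its diagonal entries are $L-1$, and all entries of $\Sigma^{(L-2)}$ are $1+O(L^{-2})$.

Take $\kappa=\frac34\beta^2(L-1)$ and $\gamma=\frac13+(1-\beta^2)/\kappa$. As $\beta\ge1/L$, the entries of $\Xi$ are $O((\log L+1/\vartheta)/L)$. So $2\norm\Xi_{op}\le\xi$ for a suitable $C_0$. If $\beta=1$, then $N\ge4K^4$ and $q=3/(N+3)\le\frac34K^{-4}$. If $\beta=1/L$, then $\gamma\ge L$, and \eqref{eq:xi} gives $q\le1/L\le\frac34K^{-4}$.
\end{proof}

In the next two lemmas, $X$, $Y$ and $L$ are fixed. For an input $x$, write $h_1=G_1x$ and $h_{\ell+1}=\sqrt{2/n}\,G_{\ell+1}\sigma(h_\ell)$, so that $h_{L-1}$ is the corresponding column of $\Phi$. We use two standard facts about the initialization.
\begin{enumerate}[label=(F\arabic*),leftmargin=10mm]
\item For $1\le\ell\le L-2$, the Gram matrix of the $N$ vectors $\sqrt{2/n}\,\sigma(h_\ell)$ is $\Sigma^{(\ell)}+O_{\mathbb P}(n^{-1/2})$. This follows by induction: each entry has conditional variance $O(1/n)$, and its conditional mean is a locally Lipschitz function of the previous Gram matrix.
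\item Consider this network with one output and standard Gaussian weights. For two unit inputs, the inner product of the gradients is within $(L-1)\epsilon$ of the entry of $\Theta^{(L-2)}$ with probability at least $1-p'$, provided that $n\ge C_L\epsilon^{-4}\log(L/p')$ \citep[Theorem~3.1]{arora}.
\end{enumerate}

\begin{lemma}\label{lem:jacobian}
Fix $m$. With probability tending to one as $n\to\infty$, any two admissible Jacobians $J,\tilde J$ of $\Phi$ at a point with $\norm{\phi-\phi(0)}\le n^{1/3}$ satisfy
\[
\norm{J\tilde J^\top A-A\Theta}_F\le n^{-1/19}\norm A_F\qquad\text{for all }A\in\RR^{m\times N}.
\]
\end{lemma}

\begin{proof}
We count sign changes, following \citet{allenzhu}. Fix an input $x$ and an output index $j$. Let $b_{L-1}=e_j$, $a_\ell=\sqrt{2/n}\,G_{\ell+1}^\top b_{\ell+1}$ and $b_\ell=\sigma'(h_\ell)\odot a_\ell$. The gradient of output $j$ is $b_1x^\top$ with respect to $G_1$, and $\sqrt{2/n}\,b_\ell\,\sigma(h_{\ell-1})^\top$ with respect to $G_\ell$ for $\ell\ge2$.

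\emph{Initialization.} The following bounds hold with probability tending to one. First, $\norm{G_\ell}_{op}\le3\sqrt n$ for $2\le\ell\le L-1$, so $\norm{a_\ell},\norm{b_\ell}\le C$. By (F1), for $\ell\le L-2$ we have $\norm{\sigma(h_\ell)}^2\in[n/4,n]$, and the entries of $h_\ell$ are conditionally i.i.d.\ Gaussian with variance in $[1/2,2]$. Hence $\norm{h_\ell}_\infty\le C\sqrt{\log n}$, no entry is zero, and at most $Cn^{8/9}$ entries lie in $[-n^{-1/9},n^{-1/9}]$.

Let $z=\sigma(h_\ell)/\norm{\sigma(h_\ell)}$. The vector $b_{\ell+1}$ depends on $G_{\ell+1}$ only through $G_{\ell+1}z$. Given this product and the other layers, $(I-zz^\top)a_\ell$ is a centered Gaussian vector whose entries have variance at most $2\norm{b_{\ell+1}}^2/n$. As $\norm z_\infty\le C\sqrt{\log n/n}$, we get $\norm{a_\ell}_\infty\le C\sqrt{\log n/n}$.

\emph{Perturbation.} Move $\phi$ by at most $n^{1/3}$. By forward induction, each $h_\ell$ moves by at most $Cn^{1/3}$ in Euclidean norm. So at most $Cn^{8/9}$ of its entries move by $n^{-1/9}$ or more. Any admissible slopes therefore differ from the initial ones on at most $Cn^{8/9}$ coordinates. On these coordinates, the initial $a_\ell$ has norm at most $Cn^{-1/18}\sqrt{\log n}$. By backward induction, each $b_\ell$ moves by at most $Cn^{-1/18}\sqrt{\log n}$. A union bound over $x$ and $j$ gives $\norm{J-J_0}_{op}\le Cn^{-1/18}\sqrt{\log n}$, where $J_0$ is the initial Jacobian.

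\emph{The initial kernel.} By (F1) and (F2) with $\epsilon=n^{-1/5}$, the entries of $J_0J_0^\top$ with equal output indices are within $O(n^{-1/5})$ of \eqref{eq:Theta}. An entry with output indices $j\ne j'$ is a bilinear form in rows $j$ and $j'$ of $G_{L-1}$. Its matrix depends only on the earlier layers and has operator norm $O(1/n)$. The entry thus has conditional mean zero and variance $O(1/n)$. Combining these estimates proves the lemma.
\end{proof}

\begin{lemma}\label{lem:init}
The matrix $\Sigma=\beta^2\Sigma^{(L-1)}$ is positive definite. For every $p\in(0,1)$, there are $C_1,m_1$, depending only on $(X,Y,L,p)$, such that for every $m\ge m_1$ and all large $n$, with probability at least $1-p/2$,
\[
\tfrac12\Sigma\prec\sqrt{2/m}\,Z(0)^\top Z(0)\prec2\Sigma,\qquad \norm{V(0)Z(0)-Y}_F<C_1,\qquad |\zeta(0)|<C_1m^{1/4}.
\]
\end{lemma}

\begin{proof}
The matrix $\Sigma^{(L-1)}$ is obtained by applying a function $f$ entrywise to $\Sigma^{(L-2)}\succeq0$, where $f(0)=1/\pi$, $f'(0)=1/2$ and $f''(x)=1/(\pi\sqrt{1-x^2})$. The Taylor coefficients of $f$ are nonnegative, and the even ones are positive. The off-diagonal entries of $\Sigma^{(L-2)}$ lie in $[0,1)$, so its entrywise powers tend to $I$. These powers are positive semidefinite by the Schur product theorem, and hence $\Sigma\succ0$.

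By (F1), as $n\to\infty$, $\Phi(\phi(0))$ converges in law to a matrix with i.i.d.\ rows $\mathcal N(0,\beta^2\Sigma^{(L-2)})$, independent of $G_L(0)$. Under this limit law, $\sqrt{2/m}\,Z(0)^\top Z(0)=\frac2m\sigma(\Phi)^\top\sigma(\Phi)$ tends to $\Sigma$ in probability as $m\to\infty$. Moreover, $\mathbb E\norm{V(0)Z(0)}_F^2=\beta^2KN$ and $\mathbb E|\zeta(0)|^2=O(\sqrt m)$. By Markov's inequality, the three conditions hold under the limit law with probability at least $1-p/4$, for suitable $C_1$ and $m_1$. They define an open set, so the portmanteau theorem gives the claim.
\end{proof}

\end{document}
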